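# Strong convergence of the forward–backward algorithm for split feasibility problems: a dichotomy for the ratio of the step sizes

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider the problem of finding a zero of $A+B$ whose image under a bounded linear operator $L$ is a fixed point of $T$. Here $A$ is inverse strongly monotone, $B$ is maximal monotone and $T$ is nonexpansive. If the problem is solvable, the forward–backward algorithm with admissible step sizes $\lambda$ for $A+B$ and $\gamma$ for $T$ converges weakly, and a viscosity term is commonly added to obtain strong convergence. We ask for which step sizes the unmodified algorithm already converges strongly from every starting point. For constant step sizes the answer depends only on $\gamma/\lambda$, and the sets of good ratios that occur in separable Hilbert spaces are exactly the $G_\delta$ subsets of $(0,\infty)$. For example, strong convergence may hold precisely when $\gamma/\lambda$ is irrational. If $L^*(I-T)L$ is angle-bounded, the choice of admissible step sizes has no effect on strong convergence. If $T$ is linear and $L^*(I-T)L$ is not angle-bounded, every $G_\delta$ set occurs for a suitable linear $A$ and normal cone operator $B$. As an application, for finitely many closed convex sets with a common point, cyclic projections converge strongly from every starting point if and only if simultaneous projections do.

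**MSC:** 47H05; 47H09; 47J25; 90C25

**Keywords:** Split feasibility; Forward–backward splitting; Angle-bounded operators; Step sizes; Strong convergence

## 1 Introduction

The split feasibility problem of Censor and Elfving [1] asks for a point of one closed convex set that a given linear operator maps into another. Byrne's CQ algorithm [2] solves it by a gradient step followed by a projection. In later work the two sets were replaced by sets of zeros and of fixed points [3, 4]. Suwannaprapa, Petrot and Suantai [5] studied the problem of finding $x^*\in H_1$ such that

$$0\in Ax^*+Bx^*\quad\text{and}\quad Lx^*\in F(T). \tag{1.1}$$

Here $H_1,H_2$ are real Hilbert spaces, $A:H_1\to H_1$ is $\beta$-inverse strongly monotone, $B:H_1\to2^{H_1}$ is maximal monotone, $L:H_1\to H_2$ is a nonzero bounded linear operator, and $T:H_2\to H_2$ is nonexpansive. We always assume that the solution set $\Omega$ is nonempty. The algorithm of [5] is

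$$x_{n+1}=J^B_{\lambda_n}\bigl(x_n-\lambda_nAx_n-\gamma_nCx_n\bigr),\qquad C:=L^*(I-T)L. \tag{1.2}$$

We call the step sizes *admissible* if

$$\inf_n\lambda_n>0,\qquad \inf_n\gamma_n>0,\qquad \sup_n\Bigl(\frac{\lambda_n}{2\beta}+\gamma_n\|L\|^2\Bigr)<1. \tag{1.3}$$

For such step sizes, (1.2) converges weakly to a point of $\Omega$.

Zhu, Tang and Chang [6] added a further fixed point constraint to (1.1) and a viscosity term to (1.2), and obtained strong convergence. Their step sizes satisfy (1.3). A feature of both [5] and [6] is that $\lambda_n$ and $\gamma_n$ are chosen independently. This is possible because the operators $A+B+\rho C$, $\rho>0$, all have the zero set $\Omega$. Thus the ratio $\rho=\gamma/\lambda$ affects neither the fixed points nor the validity of weak convergence.

Some modification is needed for strong convergence in general, as the examples of Genel and Lindenstrauss [7], Baillon [8], Güler [9] and Hundal [10] show. Bauschke, Matoušková and Reich [11] adapted Hundal's example to averaged projections and proximal mappings. Recent examples concern Cesàro means of alternating projections [12] and the Douglas–Rachford algorithm [13]. In the positive direction, symmetry of the data gives strong convergence [14, 15]. These results do not say whether, for one fixed problem, strong convergence can be gained or lost by changing the step sizes.

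The purpose of this paper is to answer that question. We call an algorithm *strongly convergent* if it converges in norm from every starting point. Let

$$\mathcal G:=\{\gamma/\lambda:\ (1.2)\text{ with the constant admissible step sizes }\lambda,\gamma\text{ is strongly convergent}\}.$$

We prove the following.

1. For constant admissible step sizes, (1.2) is strongly convergent if and only if $\gamma/\lambda\in\mathcal G$. The sets $\mathcal G$ that occur in separable spaces are exactly the $G_\delta$ subsets of $(0,\infty)$ (Theorem 3.4 and Corollary 3.8).
2. If $C$ is angle-bounded, or if $A$ and $B$ both are, then (1.2) is strongly convergent either for all admissible sequences of step sizes or for none (Theorem 3.4). This covers projections and proximal mappings $T$.
3. For linear $T$, the condition on $C$ is exact. If $C$ is not angle-bounded, then every $G_\delta$ set equals $\mathcal G$ for some linear $A$ and some normal cone operator $B$, with the given $L$ and $T$ (Theorem 3.7).

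Two ingredients have precedents. Moving a unit vector through successive coordinate planes with summable losses is the idea behind [7, 8, 10]. We add to it a sequence of gates, which let the vector pass only for prescribed values of $\gamma/\lambda$. Estimating inner products of iterates goes back to [14, 15]. We apply it to two different algorithms, one of which starts from a rescaled iterate of the other. Passty [16] and Güler [9] transferred convergence properties between an iteration and the semigroup of the same operator, using square-summable step sizes. In our comparison the step sizes stay away from zero and the weighted sums of the operators differ.

Section 2 collects the tools and Section 3 contains the main results. Section 4 treats variational inequalities, convex minimization and common fixed points.

## 2 Preliminaries

Throughout, $H$ is a real Hilbert space, $\rightharpoonup$ denotes weak convergence, and $|\cdot|$ is the Euclidean norm. For a nonempty closed convex set $K$, we write $P_K$ for the projection and $N_K$ for the normal cone operator. The resolvent of a maximal monotone operator $M$ is $J^M_t=(I+tM)^{-1}$. A mapping $M:H\to H$ is *$\beta$-inverse strongly monotone* ($\beta$-ism), where $\beta>0$, if

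$$\langle Mx-My,x-y\rangle\ge\beta\|Mx-My\|^2,\quad\forall x,y\in H.$$

A $G_\delta$ set is a countable intersection of open sets.

**Lemma 2.1** ([19]) *The following statements hold.*

(i) *If $M$ is maximal monotone, then $J^M_t$ is firmly nonexpansive and $t\mapsto J^M_tx$ is continuous on $(0,\infty)$. Every firmly nonexpansive mapping of $H$ is of the form $J_1^M$.*

(ii) *If $M$ is maximal monotone, $v_n\in Mp_n$, $p_n\rightharpoonup p$ and $v_n\to0$, then $0\in Mp$. Every ism mapping is maximal monotone.*

(iii) *If $M_i$ is $\beta_i$-ism and $t_i>0$, then $\sum_it_iM_i$ is $(\sum_it_i/\beta_i)^{-1}$-ism. The mapping $I-M$ is nonexpansive if and only if $M$ is $\frac12$-ism, and firmly nonexpansive if and only if $M$ is $1$-ism.*

(iv) *Let $Z\neq\emptyset$ be closed and convex, and let $\|x_n-z\|$ be nonincreasing for every $z\in Z$. If all weak cluster points of $\{x_n\}$ lie in $Z$, then $\{x_n\}$ converges weakly to a point of $Z$. It converges strongly to a point of $Z$ if and only if $\inf_n\operatorname{dist}(x_n,Z)=0$.*

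**Lemma 2.2** ([4]) *The operator $C=L^*(I-T)L$ is $\kappa$-ism with $\kappa=1/(2\|L\|^2)$.*

If $Lz\in F(T)$, then $\langle Cx,x-z\rangle\ge\frac12\|(I-T)Lx\|^2$. Hence $C^{-1}0=L^{-1}F(T)$ under our standing assumption.

Following Brézis and Browder [17] and Baillon and Haddad [18], a monotone operator $M$ is *angle-bounded* if there is $\sigma>0$ such that

$$\langle u-v,y-z\rangle\le\sigma\langle u-w,x-z\rangle\quad\text{whenever }u\in Mx,\ v\in My,\ w\in Mz. \tag{2.1}$$

By cyclic monotonicity, subdifferentials of convex functions satisfy (2.1) with $\sigma=1$. The property is preserved by adding a constant vector and by passing from $M$ to $L^*ML$. If $T$ is a projection or a proximal mapping, then $I-T$ is the gradient of a Moreau envelope, so $C$ is angle-bounded.

For a bounded linear monotone operator $M$, (2.1) says that $\langle Mx,y\rangle\le\sigma\langle Mx,x\rangle+\langle My,y\rangle$ for all $x,y$. By scaling, $M$ is angle-bounded if and only if, for some $\sigma'>0$,

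$$|\langle Mx,y\rangle|\le\sigma'\langle Mx,x\rangle^{1/2}\langle My,y\rangle^{1/2},\quad\forall x,y\in H. \tag{2.2}$$

**Lemma 2.3** *Let $H$ be separable and let $\rho$ range over a metric space. Let $\Phi_\rho:H\to H$ be nonexpansive mappings with the same nonempty fixed point set $Z$, such that $\rho\mapsto\Phi_\rho x$ is continuous for each $x$. Then the set of those $\rho$ for which all orbits of $\Phi_\rho$ converge strongly is a $G_\delta$ set.*

*Proof* Put $\varphi(\rho,x)=\inf_n\operatorname{dist}(\Phi^n_\rho x,Z)$. By Lemma 2.1(iv), the orbit of $x$ converges strongly if and only if $\varphi(\rho,x)=0$. The function $\varphi$ is upper semicontinuous in $\rho$ and $1$-Lipschitz in $x$. If $\{y_j\}$ is dense in $H$, the set in question is therefore $\bigcap_{j,l}\{\rho:\varphi(\rho,y_j)<1/l\}$. □

## 3 Main results

We begin with a class of iterations that contains (1.2) and the methods of Section 4. Let $M_1,\dots,M_m$ be maximal monotone operators on $H$ with $Z:=\bigcap_iM_i^{-1}0\ne\emptyset$.

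**Definition 3.1** A *scheme* for $M_1,\dots,M_m$ consists of a constant $a\in(0,1]$, weights $t_{n,i}\in[a,1/a]$, and a rule assigning to each $x_0\in H$ sequences such that

$$x_{n+1}=x_n-\sum_{i=1}^mt_{n,i}v_{n,i},\qquad v_{n,i}\in M_ip_{n,i}, \tag{3.1}$$

and, for all $z\in Z$ and $n\ge0$,

$$aD_n(z)\le\|x_n-z\|^2-\|x_{n+1}-z\|^2, \tag{3.2}$$

where

$$D_n(z):=\sum_{i=1}^m\bigl(\langle v_{n,i},p_{n,i}-z\rangle+\|v_{n,i}\|^2+\|p_{n,i}-x_n\|^2\bigr).$$

By monotonicity, every term of $D_n(z)$ is nonnegative.

**Lemma 3.2** (i) *Every sequence generated by a scheme converges weakly to a point of $Z$.*

(ii) *Let $M_i$ be $\beta_i$-ism for $i\ge2$. Let the weights be bounded and bounded away from zero, with $\chi:=\sup_n\sum_{i\ge2}t_{n,i}/(2\beta_i)<1$. Then*

$$x_{n+1}=J^{M_1}_{t_{n,1}}\Bigl(x_n-\sum_{i\ge2}t_{n,i}M_ix_n\Bigr)$$

*is a scheme, with $p_{n,1}=x_{n+1}$ and $p_{n,i}=x_n$ for $i\ge2$.*

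*Proof* (i) By (3.2), $v_{n,i}\to0$ and $p_{n,i}-x_n\to0$. Apply Lemma 2.1(ii) and (iv).

(ii) The definition of the resolvent gives (3.1). Omit the index $n$ from $t,v,p$, and put $\Delta=x_n-x_{n+1}$ and $d_i=\langle v_i,p_i-z\rangle$. Then

$$\|x_n-z\|^2-\|x_{n+1}-z\|^2=\|\Delta\|^2+2\sum_{i\ge1}t_id_i-2\Bigl\langle\sum_{i\ge2}t_iv_i,\Delta\Bigr\rangle.$$

For $i\ge2$ we have $\|v_i\|^2\le d_i/\beta_i$, so the Cauchy–Schwarz inequality gives $\|\sum_{i\ge2}t_iv_i\|^2\le2\chi\sum_{i\ge2}t_id_i$. Hence the right-hand side is at least

$$(1-\sqrt\chi)\Bigl(\|\Delta\|^2+2\sum_{i\ge1}t_id_i\Bigr).$$

Since $t_1v_1=\Delta-\sum_{i\ge2}t_iv_i$, this dominates a fixed positive multiple of $D_n(z)$. □

**Theorem 3.3** *Let $J\subset\{1,\dots,m\}$, and let $M_i$ be angle-bounded for every $i\notin J$. Consider two schemes for $M_1,\dots,M_m$, with weights $t_{n,i}$ and $t'_{n,i}$. Suppose that all the vectors $(t_{n,i})_{i\in J}$ and $(t'_{n,i})_{i\in J}$, $n\ge 0$, are multiples of one vector. Then one scheme is strongly convergent if and only if the other is.*

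*Proof* Write $t_{n,i}=\tau_nb_i$ and $t'_{n,i}=\tau'_nb_i$ for $i\in J$, with $b_i>0$. If $J=\emptyset$, take $\tau_n=\tau_n'=1$. The numbers $\tau_n,\tau'_n$ are bounded and bounded away from zero.

Suppose that a sequence $\{x_n\}$ of the first scheme does not converge strongly. After a translation, its weak limit is $0\in Z$. Then $\|x_n\|$ decreases to some $r>0$. For an integer $N$ and a number $s>0$ to be chosen, start the second scheme at

$$y_0=sx_N.$$

Primes refer to this run, and $D_n,D'_k$ are evaluated at $z=0$. The constants $\Lambda_j>0$ below do not depend on $N$ or $s$.

Let $X:[0,\infty)\to H$ be the piecewise affine path through $x_N,x_{N+1},\dots$ that takes time $\tau_n$ from $x_n$ to $x_{n+1}$. Define $Y$ in the same way from $y_0,y_1,\dots$ and $\tau'_k$. When $X$ is inside its segment with index $n$ and $Y$ is inside its segment with index $k$,

$$-\langle X,Y\rangle'=\sum_i\Bigl(\frac{t_{n,i}}{\tau_n}\langle v_{n,i},Y\rangle+\frac{t'_{k,i}}{\tau'_k}\langle v'_{k,i},X\rangle\Bigr). \tag{3.3}$$

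By (3.1), $\|X-p_{n,i}\|\le\Lambda_1\sqrt{D_n}$ and $\|Y-p'_{k,i}\|\le\Lambda_1\sqrt{D'_k}$. Replacing $X,Y$ by $p_{n,i},p'_{k,i}$ in the $i$th summand therefore changes it by at most $\Lambda_2(D_n+D_k')$.

For $i\in J$, both coefficients in this summand equal $b_i$, and monotonicity gives

$$\langle v_{n,i},p'_{k,i}\rangle+\langle v'_{k,i},p_{n,i}\rangle\le\langle v_{n,i},p_{n,i}\rangle+\langle v'_{k,i},p'_{k,i}\rangle\le D_n+D'_k.$$

For $i\notin J$, (2.1) with $z=w=0$ bounds the two terms separately:

$$\langle v_{n,i},p'_{k,i}\rangle\le\sigma D_n+D'_k,\qquad\langle v'_{k,i},p_{n,i}\rangle\le\sigma D'_k+D_n.$$

Thus (3.3) is at most $\Lambda_3(D_n+D_k')$. Integrating and using (3.2), we obtain, for all $t\ge0$,

$$\langle X(t),Y(t)\rangle\ge s\|x_N\|^2-\Lambda_4\bigl(\|x_N\|^2-r^2\bigr)-\Lambda_4s^2\|x_N\|^2.$$

Take $s=1/(2\Lambda_4)$, and then $N$ so large that the right-hand side is positive. Since $X$ is bounded and $X(t)\rightharpoonup0$, strong convergence of $\{y_k\}$ would force $\langle X(t),Y(t)\rangle\to0$. Hence the second scheme is not strongly convergent. The converse follows by symmetry. □

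**Theorem 3.4** *Assume that problem (1.1) has a solution.*

(i) *With constant admissible step sizes $\lambda,\gamma$, algorithm (1.2) is strongly convergent if and only if $\gamma/\lambda\in\mathcal G$.*

(ii) *If $H_1$ is separable, then $\mathcal G$ is a $G_\delta$ subset of $(0,\infty)$.*

(iii) *Suppose that $C$ is angle-bounded, or that both $A$ and $B$ are. If (1.2) is strongly convergent for one admissible pair of sequences $\{\lambda_n\},\{\gamma_n\}$, then it is strongly convergent for every admissible pair.*

*Proof* If $z,z'$ are zeros of $A+B$, monotonicity of $B$ gives $\langle Az-Az',z-z'\rangle\le0$. So $A$ takes a single value $a^*$ on $(A+B)^{-1}0$. Put

$$M_1=B+a^*,\qquad M_2=A-a^*,\qquad M_3=C.$$

Then $Z=\Omega$, and replacing $B,A$ by $M_1,M_2$ does not change (1.2). By Lemmas 2.2 and 3.2, algorithm (1.2) is a scheme with weights $(\lambda_n,\lambda_n,\gamma_n)$.

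Theorem 3.3 with $J=\{1,2,3\}$ gives (i). With $J=\{1,2\}$ or $J=\{3\}$ it gives (iii).

For (ii), let $\Phi_\rho$ be the iteration mapping for the admissible step sizes $\lambda=(\beta^{-1}+2\rho\|L\|^2)^{-1}$ and $\gamma=\rho\lambda$. By Lemma 2.1, it is nonexpansive and pointwise continuous in $\rho$. By (3.2), its fixed point set is $\Omega$. Now apply (i) and Lemma 2.3. □

We turn to the converse statements. In the next two results, $C$ is any bounded linear $\kappa$-ism operator on $H$ that is not angle-bounded, and

$$q(x):=\langle Cx,x\rangle.$$

Since $\|I-2\kappa C^*\|=\|I-2\kappa C\|\le1$, we have

$$\|Cx\|^2\le q(x)/\kappa,\qquad\|C^*x\|^2\le q(x)/\kappa. \tag{3.4}$$

**Lemma 3.5** *Let $V\subset H$ be a closed subspace of finite codimension and let $\varepsilon\in(0,1)$. There are orthonormal vectors $e,g\in V$ such that $\theta:=\langle Ce,g\rangle$ and $\delta:=\max\{\theta,q(g)\}$ satisfy*

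$$0<\theta\le\delta\le\varepsilon,\qquad q(e)\le\varepsilon^2\theta^2/\delta.$$

*In particular, $V$ contains unit vectors on which $q$ is arbitrarily small.*

*Proof* We first show that $C$ does not satisfy (2.2) on $V$ with any constant. Write $|x|_q=q(x)^{1/2}$, which is a seminorm. By (3.4), the form $\langle Cx,y\rangle$ is $|\cdot|_q$-continuous in each variable separately. Suppose that (2.2) holds on $V$, and let $f\in H$.

If the $|\cdot|_q$-distance from $f$ to $V$ is zero, then (2.2) extends to $V+\mathbb Rf$ by taking limits in one variable at a time. If the distance is positive, then for $x=v+tf$ with $v\in V$, both $|t|$ and $|v|_q$ are at most a constant times $|x|_q$. With $y=v'+t'f$ we have

$$\langle Cx,y\rangle=\langle Cv,v'\rangle+t\langle Cf,v'\rangle+t'\langle Cx,f\rangle,$$

and (3.4) again gives (2.2) on $V+\mathbb Rf$, with a new constant. After finitely many steps (2.2) holds on $H$, a contradiction.

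Let $N\ge1$, and choose $x,y\in V$ with $|\langle Cx,y\rangle|>(N+1)|x|_q|y|_q$. The symmetric part of the form obeys the Cauchy–Schwarz inequality. So the skew part $\omega(x,y)=\frac12(\langle Cx,y\rangle-\langle Cy,x\rangle)$ satisfies

$$\omega(x,y)^2>N^2q(x)q(y)\ge N^2\det\operatorname{Gram}_q(x,y).$$

In particular, $x$ and $y$ span a plane. Under a change of basis of this plane, $\omega^2$ and the Gram determinant are multiplied by the same positive factor. Choose an orthonormal basis $e,g$ that diagonalizes $q$, with $q(e)\le q(g)$ and $\omega(e,g)>0$. Then $\theta=\omega(e,g)$, and

$$N^2q(e)q(g)<\theta^2\le q(e)/\kappa.$$

It follows that $q(g)<1/(\kappa N^2)$, $\theta<1/(\kappa N)$, $q(e)<\theta/N$ and $q(e)<\theta^2/(N^2q(g))$. A large $N$ gives the assertion. □

We carry out the construction with $d$ parameters. Problem (1.1) needs only $d=1$, and the general case is used in Section 4.3. On $H^d$, let $C_i$ act as $C$ on the $i$th factor and as zero on the others. For $\rho\in(0,\infty)^d$ put $C_\rho=\sum_i\rho_iC_i$.

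**Proposition 3.6** *There is a linear $\frac1{12}$-ism operator $A$ on $H^d$ with the following property. For every $G_\delta$ set $G\subset(0,\infty)^d$ there are a closed convex cone $K\subset H^d$ with $(A+N_K)^{-1}0=\{0\}$ and a dense $G_\delta$ set $\mathcal O\subset H^d$ such that the mappings*

$$\Phi=P_K\bigl(I-\lambda(A+C_\rho)\bigr),\qquad \rho\in(0,\infty)^d,\quad 0<\lambda<\Bigl(6+\sum_i\frac{\rho_i}{2\kappa}\Bigr)^{-1}, \tag{3.5}$$

*satisfy:*

(i) *if $\rho\in G$, then $\Phi^nx_0\to0$ for every $x_0\in H^d$;*

(ii) *if $\rho\notin G$, then $\Phi^nx_0\rightharpoonup0$ and $\inf_n\|\Phi^nx_0\|>0$ for every $x_0\in\mathcal O$.*

*Proof* Write vectors of $\mathbb R^{3d}$ as $u=(u^{i,0},u^{i,1},u^{i,2})_{i\le d}$, and put $w(s)=(1,s_i,s_i^2)_{i\le d}$ for $s\in(0,\infty)^d$. For $c\in\mathbb Q^d$ define linear maps $\Pi_c,\Psi_c:\mathbb R^{3d}\to\mathbb R^d$ of norm one by

$$(\Pi_cu)_i=\frac{u^{i,1}-c_iu^{i,0}}{\sqrt{1+c_i^2}},\qquad(\Psi_cu)_i=\frac{u^{i,2}-c_iu^{i,1}}{\sqrt{1+c_i^2}}.$$

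The map $R_{\rho,c}:=\operatorname{diag}(\rho)\Pi_c-\Psi_c$ satisfies

$$\bigl(R_{\rho,c}w(s)\bigr)_i=-\frac{(s_i-\rho_i)(s_i-c_i)}{\sqrt{1+c_i^2}}. \tag{3.6}$$

We shall build chains of blocks along which a vector of $\mathbb R^{3d}$ is passed on ever more slowly. Certain blocks, the gates, test the equation $R_{\rho,c}u=0$. By (3.6), the vector $w(\rho)$ passes every test, and the cone $K$ decides whether this vector is available.

*Step 1. The chains.* Call $x,y\in H$ *separated* if $\langle x,y\rangle=\langle Cx,y\rangle=\langle x,Cy\rangle=0$. The vectors separated from finitely many given vectors form a closed subspace of finite codimension.

For each $r\in\mathbb N$ we construct a chain of blocks $k=1,2,\dots$. Each block has a rate and three unit vectors of $H$, and each gate has one further unit vector. Every chain starts with the auxiliary rate $\mu_0=\frac12$. Fix a sequence of pairs $(r,c)\in\mathbb N\times\mathbb Q^d$ in which every pair occurs infinitely often.

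At stage $j$, let $(r,c)$ be the $j$th pair and let $\mu$ be the last rate defined in chain $r$. Apply Lemma 3.5 with $\varepsilon=\min\{2^{-j},\mu^2\}$ to the subspace of vectors separated from all those chosen so far in all chains. This gives $e,g,\theta,\delta$.

We have $\varepsilon\theta^2/\delta=\mu^P$ for some $P\ge2$. The intervals $[(5/4)^l,(7/4)^l]$, $l\ge1$, cover $[5/4,\infty)$, so $P=p^l$ with $p\in[5/4,7/4]$. Append to chain $r$ a further $l$ blocks, with rates $\mu^p,\mu^{p^2},\dots,\mu^{p^l}$. The last of them is a *gate*, with data $c,\varepsilon,\theta,\delta$. One of its three vectors is $e$, and its further vector is $g$.

Choose all remaining vectors of the new blocks one at a time, each separated from all vectors already chosen. By Lemma 3.5, we can make the value of $q$ at each of them at most the square of the rate of its block. When all stages are complete, the chosen vectors are orthonormal, and any two are separated unless they are the pair $e,g$ of one gate.

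We suppress $r$ when working in one chain. Let $\mu_k$ be its rates and put $\nu_k=\mu_k^{8/7}$. From $\mu_k^{7/4}\le\mu_{k+1}\le\mu_k^{5/4}$ we get

$$\mu_k^2\le\mu_{k-1}^2\le\nu_k,\qquad\mu_{k+1}\le\nu_k\le\mu_k,\qquad\frac{\mu_{k+1}}{\nu_k}\to0,\qquad\sum_k\frac{\nu_k}{\mu_k}<\infty. \tag{3.7}$$

Also $\sum_k\mu_k<\infty$. Denote the data of a gate $k$ by $c(k),\varepsilon_k,\theta_k,\delta_k,e_k,g_k$. By construction and (3.4),

$$\frac{\mu_k}{\varepsilon_k}=\frac{\theta_k^2}{\delta_k}\le\theta_k\le\delta_k\le\frac14,\qquad\kappa\theta_k^2\le q(e_k)\le\varepsilon_k\mu_k,\qquad\sum_k\varepsilon_k\le1. \tag{3.8}$$

For each block, let $U_k:\mathbb R^{3d}\to H^d$ be a product of $d$ linear isometries from $\mathbb R^3$ onto the span of its three vectors. At a gate with parameter $c$, require the $i$th isometry to send $(-c_i,1,0)/\sqrt{1+c_i^2}$ to $e_k$, and put $V_k\eta=(\eta_ig_k)_{i\le d}$ for $\eta\in\mathbb R^d$. At the other blocks set $V_k=0$, $c(k)=0$ and $\varepsilon_k=\theta_k=\delta_k=0$.

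We use the coordinates $u_k=U_k^*x$ and $\eta_k=V_k^*x$, with $u_0=0$. Let $W_r$ be the closed span of the ranges of all $U_k,V_k$ of chain $r$, and let $W=\bigoplus_rW_r$. By separation, the compression of $C_\rho$ to $W$ does not couple different blocks. Moreover, for $x\in W$,

$$\|U_k^*C_\rho U_k\|\le|\rho|(\mu_k^2+\varepsilon_k\mu_k),\qquad V_k^*C_\rho x=\operatorname{diag}(\rho)\bigl(\theta_k\Pi_{c(k)}u_k+q(g_k)\eta_k\bigr), \tag{3.9}$$

where the second formula concerns gates.

*Step 2. The operator and the cone.* Let $A$ vanish on $W^\perp$ and map each $W_r$ into itself according to

$$\begin{aligned}U_k^*Ax&=\mu_ku_{k+1}-\mu_{k-1}u_{k-1}+(\nu_k+\theta_k^2)u_k+\theta_k\Psi_{c(k)}^*\eta_k,\\ V_k^*Ax&=-\theta_k\Psi_{c(k)}u_k+\delta_k\eta_k.\end{aligned} \tag{3.10}$$

The coupling terms are skew. Summing over all blocks of all chains, we find

$$\langle Ax,x\rangle=\sum\bigl((\nu_k+\theta_k^2)|u_k|^2+\delta_k|\eta_k|^2\bigr). \tag{3.11}$$

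By (3.7), (3.8) and $\nu_k+\theta_k^2\le1$,

$$\|Ax\|^2\le\sum\Bigl(\bigl(4\mu_{k-1}^2+4\mu_k^2+4(\nu_k+\theta_k^2)^2+2\theta_k^2\bigr)|u_k|^2+(4\theta_k^2+2\delta_k^2)|\eta_k|^2\Bigr)\le12\langle Ax,x\rangle.$$

Thus $A$ is bounded and $\frac1{12}$-ism. At a gate, (3.9) and (3.10) give

$$V_k^*(A+C_\rho)x=\theta_kR_{\rho,c(k)}u_k+\bigl(\delta_kI+q(g_k)\operatorname{diag}(\rho)\bigr)\eta_k,\quad x\in W. \tag{3.12}$$

Now let $G$ be given. Write $(0,\infty)^d\setminus G=\bigcup_rE_r$ with compact, possibly empty, sets $E_r$. Let $\Gamma_r$ be the convex cone generated by $w(E_r)$, with $\Gamma_r=\{0\}$ if $E_r=\emptyset$. This cone lies in the nonnegative orthant. It is closed because $\operatorname{conv}w(E_r)$ is compact and does not contain $0$. Define

$$K=\{x\in W:\ u_k\in\Gamma_r\text{ for every block }k\text{ of every chain }r\}.$$

The projection $P_K$ discards the component in $W^\perp$, projects each $u_k$ onto the relevant $\Gamma_r$, and leaves each $\eta_k$ unchanged.

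If $0\in Ax+N_Kx$, then $x\in K$ and $\langle Ax,x\rangle\le0$, so $x=0$ by (3.11). By Lemma 3.2, iteration of (3.5) is a scheme for $N_K,A,C_1,\dots,C_d$ with $Z=\{0\}$. Hence every orbit $x_n=\Phi^nx_0$ satisfies

$$x_n\rightharpoonup0,\qquad\|x_{n+1}\|\le\|x_n\|,\qquad\sum_n\langle Ax_n,x_n\rangle<\infty. \tag{3.13}$$

By Lemma 2.1(iii), $I-\lambda(A+C_\rho)$ and $\Phi$ are nonexpansive. Also, $\Phi$ is positively homogeneous.

*Step 3. Proof of* (ii). Fix $r$ with $E_r\ne\emptyset$ and work in chain $r$. The constants in this step are uniform in $k$, in $\rho\in E_r$ and in $\lambda$. Put $\hat w_\rho=w(\rho)/|w(\rho)|\in\Gamma_r$. For $k\ge2$ let

$$z_k(\phi)=\cos\phi\,U_k\hat w_\rho+\sin\phi\,U_{k+1}\hat w_\rho,\qquad h=\lambda\mu_k,\qquad\xi_k=\nu_k+(\varepsilon_k+\varepsilon_{k+1})\mu_k.$$

Suppose that $0\le\phi\le\phi+h\le\pi/2$. By (3.6) and (3.12), all $\eta$-coordinates of $(A+C_\rho)z_k(\phi)$ vanish. By (3.7)–(3.10), its $u$-coordinates in blocks $k-1,k,k+1,k+2$ are, respectively,

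$$\mu_{k-1}\cos\phi\,\hat w_\rho,\qquad\mu_k\sin\phi\,\hat w_\rho+O(\xi_k),\qquad-\mu_k\cos\phi\,\hat w_\rho+O(\xi_k),\qquad O(\xi_k).$$

All other $u$-coordinates vanish. Since $h^2\le\lambda\nu_k$, Taylor's formula gives

$$P_W\bigl(I-\lambda(A+C_\rho)\bigr)z_k(\phi)=z_k(\phi+h)-\lambda\mu_{k-1}\cos\phi\,U_{k-1}\hat w_\rho+O(\lambda\xi_k).$$

The vector $-\hat w_\rho$ lies in the polar cone of $\Gamma_r$. Thus $P_K$ maps the sum of the first two terms to $z_k(\phi+h)$, and

$$\|\Phi z_k(\phi)-z_k(\phi+h)\|=O(\lambda\xi_k). \tag{3.14}$$

Let $l=\lfloor\pi/(2h)\rfloor$, and consider the unit vectors

$$z_k(0),\ z_k(h),\ \dots,\ z_k((l-1)h),\ z_k(\pi/2)=z_{k+1}(0).$$

Measure the error of each step by the distance from the image under $\Phi$ of one vector to the next vector. By (3.14), these errors add up to at most $l\,O(\lambda\xi_k)+h=O(\xi_k/\mu_k+\mu_k)$. This bound is summable in $k$ by (3.7) and (3.8).

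Concatenating these lists from block $k$ onwards gives unit vectors $y_n$ with

$$y_0=U_k\hat w_\rho,\qquad\sum_n\|\Phi y_n-y_{n+1}\|\le\zeta_k,$$

where $\zeta_k\to0$ and $\zeta_k$ does not depend on $\rho\in E_r$ or on $\lambda$. Comparing $\Phi^nx_0$ with $ty_n$, we obtain, for every $x_0\in H^d$, $t>0$ and $n\ge 0$,

$$\|\Phi^nx_0\|\ge t(1-\zeta_k)-\|x_0-tU_k\hat w_\rho\|. \tag{3.15}$$

Let $\mathcal O_r$ be the set of all $x_0$ such that

$$\sup_{\rho\in E_r}\|x_0-tU_k\hat w_\rho\|<t(1-\zeta_k)\quad\text{for some }k\ge2,\ t>0.$$

This set is open. To prove that it is dense, let $u^\circ$ be the first coordinate vector of $\mathbb R^{3d}$, so that $\langle u^\circ,\hat w_\rho\rangle\ge b$ on $E_r$ for some $b>0$. Given $x\in H^d$ and $s>0$, fix $t$ with $2tsb>(\|x\|+s)^2$. The point $x_0=x+sU_ku^\circ$ satisfies

$$\|x_0-tU_k\hat w_\rho\|^2\le(\|x\|+s)^2-2t\bigl(sb-|U_k^*x|\bigr)+t^2.$$

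As $k\to\infty$, the right-hand side tends to a number smaller than $t^2$. So $x_0\in\mathcal O_r$ for large $k$.

Put $\mathcal O_r=H^d$ when $E_r=\emptyset$. By Baire's theorem, $\mathcal O=\bigcap_r\mathcal O_r$ is a dense $G_\delta$ set. Statement (ii) follows from (3.13) and (3.15).

*Step 4. Proof of* (i). Let $\rho\in G$. After one iteration we may assume that $x_0\in K$. On $K$ the chains evolve independently, and the norm of each component is nonincreasing. By dominated convergence, it suffices to treat $x_0\in K\cap W_r$ for one $r$. The constants in this step may depend on $r,\rho,\lambda,x_0$, but not on $k$.

Since $\rho\notin E_r$ and $E_r$ is compact, we can choose $c\in\mathbb Q^d$ so close to $\rho$ that $\langle s-\rho,s-c\rangle>0$ for all $s\in E_r$. Put $y=-(\sqrt{1+c_i^2})_{i\le d}$. By (3.6), $\langle y,R_{\rho,c}w(s)\rangle=\langle s-\rho,s-c\rangle$. Compactness and the triangle inequality give $b>0$ such that

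$$\langle y,R_{\rho,c}u\rangle\ge b|u|,\quad\forall u\in\Gamma_r. \tag{3.16}$$

Let $k\to\infty$ through the gates of chain $r$ with $c(k)=c$. Set

$$\psi_k=\min\{\nu_{k-1},\mu_k/\varepsilon_k\},\qquad N_k=\bigl\lceil(\mu_k\psi_k)^{-1/2}\bigr\rceil.$$

By (3.7) and (3.8), $\mu_k/\psi_k\to0$. Hence

$$N_k\mu_k\to0,\qquad N_k\psi_k\to\infty. \tag{3.17}$$

Let $u_{k,n},\eta_{k,n}$ be the coordinates of $x_n$ in block $k$, and write

$$x_n=x_n'+U_ku_{k,n}+x_n''.$$

Here $x_n'$ consists of the blocks before $k$ together with $V_k\eta_{k,n}$, and $x''_n$ consists of the blocks after $k$. We estimate the mean norm of each part over $0\le n<N_k$.

Every coefficient in (3.11) that belongs to a coordinate of $x'_n$ is at least $\psi_k$. Indeed, $\nu_j\ge\nu_{k-1}$ for $j<k$, $\delta_j\ge\mu_j\ge\nu_{k-1}$ for gates $j<k$, and $\delta_k\ge\mu_k/\varepsilon_k$. So (3.13) gives

$$\frac1{N_k}\sum_{n<N_k}\|x_n'\|=O\bigl((N_k\psi_k)^{-1/2}\bigr)\to0. \tag{3.18}$$

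Since $P_K$ leaves $\eta_k$ unchanged, $(\eta_{k,n}-\eta_{k,n+1})/\lambda$ equals the right-hand side of (3.12) at $x_n$. Take the inner product with $y$ and sum over $n<N_k$. Using (3.16), $q(g_k)\le\delta_k$ and $\sum_n\delta_k|\eta_{k,n}|^2=O(1)$, we get

$$b\,\theta_k\sum_{n<N_k}|u_{k,n}|=O\Bigl(1+\delta_k\sum_{n<N_k}|\eta_{k,n}|\Bigr)=O\bigl(1+\sqrt{\delta_kN_k}\bigr).$$

As $\theta_k\ge\theta_k^2/\delta_k\ge\psi_k$, it follows that

$$\frac1{N_k}\sum_{n<N_k}|u_{k,n}|=O\bigl((N_k\psi_k)^{-1}+(N_k\psi_k)^{-1/2}\bigr)\to0. \tag{3.19}$$

Finally, the blocks up to $k$ influence the later blocks only through the term $-\mu_ku_k$ in $U_{k+1}^*Ax$. Since $I-\lambda(A+C_\rho)$ is nonexpansive and $P_K$ acts blockwise, we have $\|x''_{n+1}\|\le\|x_n''\|+\lambda\mu_k\|x_0\|$. Therefore

$$\max_{n<N_k}\|x_n''\|\le\|x_0''\|+\lambda N_k\mu_k\|x_0\|\to0, \tag{3.20}$$

by (3.17) and because $x_0''$ is a tail of the fixed vector $x_0$.

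By (3.18)–(3.20), the mean of $\|x_n\|$ over $n<N_k$ tends to zero. Since $\|x_n\|$ is nonincreasing, $x_n\to0$. □

We can now state the main theorem.

**Theorem 3.7** *Let $L:H_1\to H_2$ be a nonzero bounded linear operator, let $T:H_2\to H_2$ be linear and nonexpansive, and put $C=L^*(I-T)L$. Exactly one of the following alternatives holds.*

(a) *$C$ is angle-bounded. Then, for all $A$ and $B$ for which (1.1) is solvable, algorithm (1.2) is strongly convergent either for all admissible step sizes or for none.*

(b) *$C$ is not angle-bounded. Then there is a linear $\frac1{12}$-ism operator $A$ such that, for every $G_\delta$ set $G\subset(0,\infty)$, some closed convex cone $K\subset H_1$ gives $\Omega=\{0\}$ and $\mathcal G=G$ with $B=N_K$. Moreover, there is a dense $G_\delta$ set of starting points from each of which (1.2), with constant step sizes admissible for $\beta=\frac1{12}$, converges strongly if and only if $\gamma/\lambda\in G$.*

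*Proof* Part (a) is contained in Theorem 3.4(iii). For (b), apply Proposition 3.6 with $H=H_1$, $d=1$ and $\kappa=1/(2\|L\|^2)$. With $\gamma=\rho\lambda$, the mapping (3.5) is the iteration mapping of (1.2), and the condition on $\lambda$ is (1.3). □

Alternative (b) holds whenever $L=I$ and $T$ is a linear isometry for which $I-T$ does not have closed range. Indeed, in that case $q(x)=\frac12\|Cx\|^2$, so (2.2) would give $|\langle Cx,y\rangle|\le\frac{\sigma'}2\|Cx\|\|Cy\|$. This implies $\|y\|\le\frac{\sigma'}2\|Cy\|$ on $\overline{\operatorname{ran}C}=(\ker C)^\perp$, and the range would be closed. The right shift on $\ell^2$ is such an isometry. Together with Theorem 3.4(ii), this gives the following classification.

**Corollary 3.8** *A set $G\subset(0,\infty)$ equals $\mathcal G$ for some solvable problem (1.1) with separable $H_1$ if and only if it is a $G_\delta$ set.*

For instance, there are problems for which (1.2) is strongly convergent exactly when $\gamma=\lambda$, exactly when $\gamma\ne\lambda$, or exactly when $\gamma/\lambda$ is irrational. By Baire's theorem, there is no problem in a separable space for which it is strongly convergent exactly when $\gamma/\lambda$ is rational.

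The cone is the only nonlinear object in Theorem 3.7(b). It cannot be replaced by a subspace, because the orbits of a linear averaged mapping converge strongly [15]. We make no claim that an analogue of (b) holds for each nonlinear $T$ for which $C$ is not angle-bounded.

## 4 Applications

We now specialize the results to the three classes of problems considered in [6, Section 4].

### 4.1 Application to variational inequality problem

Let $K\subset H_1$ be nonempty, closed and convex, and let $B=N_K$. Problem (1.1) becomes that of finding $x^*\in K$ with

$$\langle Ax^*,x-x^*\rangle\ge0\quad\forall x\in K,\qquad Lx^*\in F(T), \tag{4.1}$$

and (1.2) becomes

$$x_{n+1}=P_K\bigl(x_n-\lambda_nAx_n-\gamma_nL^*(I-T)Lx_n\bigr). \tag{4.2}$$

Theorems 3.4 and 3.7 give the following result.

**Theorem 4.1** (i) *Let $T=P_Q$ or $T=2P_Q-I$ for a nonempty closed convex set $Q\subset H_2$, and let (4.1) be solvable. Then (4.2) is strongly convergent either for all admissible sequences of step sizes or for none.*

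(ii) *Let $H_1=H_2=\ell^2$, let $L=I$, and let $T$ be the right shift. Then every $G_\delta$ subset of $(0,\infty)$ equals $\mathcal G$ for some linear ism operator $A$ and some closed convex cone $K$.*

Taking $A=0$ and $T=2P_Q-I$ in (i) gives the CQ algorithm. For a solvable split feasibility problem, it is therefore strongly convergent either for all sequences of step sizes contained in compact subsets of $(0,2/\|L\|^2)$ or for none.

### 4.2 Application to convex minimization problem

Let $g$ be convex with Lipschitz gradient, and let $h$ be proper, convex and lower semicontinuous. Then $A=\nabla g$ is ism [18], and both $A$ and $B=\partial h$ are angle-bounded. So Theorem 3.4(iii) applies, for every nonexpansive $T$, to any solvable problem of finding a minimizer $x^*$ of $g+h$ with $Lx^*\in F(T)$.

Theorem 3.3 also compares methods of different types. Let $T_i=J_1^{M_i}$, $1\le i\le m$, be firmly nonexpansive mappings of $H$ with a common fixed point. Let the weights $t_{n,i}>0$ be bounded away from zero. The *simultaneous method* is

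$$x_{n+1}=x_n+\sum_it_{n,i}(T_ix_n-x_n),\qquad\sup_n\sum_it_{n,i}<2. \tag{4.3}$$

The *cyclic method* obtains $x_{n+1}$ from $x_n$ by applying each of the mappings

$$I+t_{n,i}(T_i-I),\qquad\sup_{n,i}t_{n,i}<2, \tag{4.4}$$

once, in an order that may depend on $n$.

**Lemma 4.2** *Both methods are schemes for $M_1,\dots,M_m$ with weights $t_{n,i}$.*

*Proof* Suppose that $T_i$ is evaluated at $y$. Put $p_i=T_iy$ and $v_i=y-p_i\in M_ip_i$, and let $d_i=\langle v_i,p_i-z\rangle$ for $z\in Z$. Then (3.1) holds. The step (4.4) decreases the squared distance to $z$ by

$$2t_{n,i}d_i+t_{n,i}(2-t_{n,i})\|v_i\|^2.$$

By convexity of $\|\cdot\|^2$, the step (4.3) decreases it by at least

$$\sum_it_{n,i}\Bigl(2d_i+\Bigl(2-\sum_jt_{n,j}\Bigr)\|v_i\|^2\Bigr).$$

In both methods $\|p_i-x_n\|\le2\sum_j\|v_j\|$. This gives (3.2). □

**Theorem 4.3** *Let $T_1,\dots,T_m$ be the proximal mappings of proper, convex, lower semicontinuous functions with a common minimizer. If one of the methods (4.3), (4.4) is strongly convergent for one choice of its parameters, then both are strongly convergent for every choice.*

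*In particular, let $Q_1,\dots,Q_m$ be closed convex sets with a common point. Then $(P_{Q_m}\cdots P_{Q_1})^nx$ converges strongly for every $x$ if and only if $(\frac1m\sum_iP_{Q_i})^nx$ converges strongly for every $x$.*

*Proof* The operators $M_i$ are subdifferentials. Apply Lemma 4.2 and Theorem 3.3 with $J=\emptyset$. □

In [11], a counterexample for averaged projections was derived from Hundal's example. Theorem 4.3 shows that such a transfer holds in both directions, for every finite family of closed convex sets with a common point.

### 4.3 Application to split common fixed point problem

With $A=I-V$ for a nonexpansive mapping $V$ and $B=0$, problem (1.1) is the split common fixed point problem. Already for $L=I$, Theorem 4.3 fails if proximal mappings are replaced by firmly nonexpansive ones. We describe the failure for any number $m\ge2$ of mappings.

Let $\Sigma=\{t\in(0,1)^m:\sum_it_i=1\}$. For firmly nonexpansive mappings $T_1,\dots,T_m$ with a common fixed point, put

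$$\mathcal G(T_1,\dots,T_m)=\Bigl\{t\in\Sigma:\ \Bigl(\sum_it_iT_i\Bigr)^nx\text{ converges strongly for every }x\Bigr\}.$$

**Theorem 4.4** (i) *With constant weights $t=(t_1,\dots,t_m)$, each of the methods (4.3), (4.4) is strongly convergent if and only if $t/\sum_it_i\in\mathcal G(T_1,\dots,T_m)$.*

(ii) *The sets $\mathcal G(T_1,\dots,T_m)$ that occur in $\ell^2$ are exactly the $G_\delta$ subsets of $\Sigma$.*

*Proof* Part (i) follows from Lemma 4.2 and Theorem 3.3 with $J=\{1,\dots,m\}$. By (3.2), each mapping $\sum_it_iT_i$ with $t\in\Sigma$ has the fixed point set $\bigcap_iF(T_i)$. Lemma 2.3 therefore shows that only $G_\delta$ sets occur.

Conversely, let $G'\subset\Sigma$ be a $G_\delta$ set and put $d=m-1$. The map $t\mapsto\rho(t)=(t_i/t_m)_{i\le d}$ is a homeomorphism of $\Sigma$ onto $(0,\infty)^d$. Apply Proposition 3.6 to $G=\rho(G')$, with $C$ equal to the identity minus the right shift and $\kappa=\frac12$. On $(\ell^2)^d\cong\ell^2$ define

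$$T_i=I-\tfrac1{13}C_i\quad(i\le d),\qquad T_m=I-\tfrac1{13}(A+I-P_K).$$

Since $I-P_K$ is $1$-ism, Lemma 2.1(iii) shows that these mappings are firmly nonexpansive. They all fix $0$.

By Lemma 3.2(ii), with the zero operator in the backward step, iteration of $\sum_it_iT_i$ is a scheme for $I-P_K,A,C_1,\dots,C_d$. Its weights are $\frac1{13}(t_m,t_m,t_1,\dots,t_d)$. For $p=P_Kx$ and $v=x-p\in N_Kp$, we have

$$\langle v,p-z\rangle+\|v\|^2+\|p-x\|^2=\langle v,x-z\rangle+\|v\|^2.$$

So the same iteration is also a scheme for $N_K,A,C_1,\dots,C_d$, with the same weights.

The operator $N_K$ is angle-bounded, and the weights of the other operators are proportional to $(1,\rho(t))$. By Theorem 3.3, this scheme is strongly convergent if and only if iteration of (3.5) with $\rho=\rho(t)$ is. By Proposition 3.6, that happens exactly when $t\in G'$. □
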